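\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,float}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\He}{\mathrm{He}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Sparse Log-Contrast Regression up to the Breakdown Point:\\ Polynomial-Time Estimation and Low-Degree Lower Bounds\\ for Logistic-Normal Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust log-contrast methods are tested on data with up to $40\%$ outliers, including leverage points. Existing polynomial-time guarantees for sparse regression with arbitrarily corrupted rows, however, require a sufficiently small contamination fraction. In this paper, we treat every fixed fraction $\eps<1/2$. The clean covariates are logistic-normal with unknown mean and covariance, and the eigenvalues on the space of contrasts lie in a known interval of fixed ratio $\kappa$. We give a polynomial-time estimator of an $s$-sparse log-contrast on $p$ taxa whose error is at most a constant multiple of the noise level. It uses $O(s^{2r}\log p+(s\log p)^r)$ observations, where $r\in\{1,\dots,6\}$ is an explicit function of $\eps$, $\kappa$ and the contamination model. For $s=o(\sqrt p)$ and outside at most five values of $\eps$, we prove a low-degree polynomial lower bound with the same exponent $2r$. The exponent is therefore a step function of $\eps$. Its worst value over $\kappa$ is $4$ below $1/3$, then $8$ up to $7/15$, and then $12$ up to $1/2$, although exhaustive search needs only $O(s\log p)$ observations throughout.
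\end{abstract}

\section{Introduction}

Microbiome sequencing measures relative abundances, so a regression on such data should depend only on ratios between taxa. The log-contrast model of \citet{AB84} achieves this through a zero-sum constraint on the coefficients. \citet{Lin14} combined it with variable selection, and \citet{Shi16} imposed one constraint for each taxonomic group. Since both the response and the composition of a sample may be corrupted, several robust versions have followed \citep{MF21,MM22}.

Most recently, \citet{HXX26} proposed a constrained Huber--Lasso estimator. Their simulations use correlated logistic-normal compositions, up to $40\%$ outliers, and leverage points. Their error bound is conditional on score and design assumptions that a single arbitrary leverage point can violate. This leaves open the question behind their experiments. Can a sparse log-contrast be estimated in polynomial time when $40\%$, or $49\%$, of the rows are arbitrary, and how many observations does this take?

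Without the restriction on time, a sparse version of least median of squares \citep{R84} solves the problem, but it searches over all supports. The known polynomial-time methods for sparse regression with arbitrary rows use about $s^2\log p$ or more observations, where $s$ of the $p$ covariates are active. They require the contamination fraction $\eps$ to be below a small constant \citep{BDLS17,LSLC20,LN24}.

In this paper, we answer the question for logistic-normal covariates with known eigenvalue bounds of fixed ratio $\kappa$. Theorem~\ref{thm:upper} gives, for every fixed $\eps<1/2$, a polynomial-time estimator whose error is a constant multiple of the noise level. Up to logarithms it uses $s^{2r}$ observations, where the integer $r\le6$ is determined by a one-dimensional Gaussian integral. Theorem~\ref{thm:lower} shows that, for $s=o(\sqrt p)$ and except at the jumps of $r$, low-degree polynomials need the same power of $s$ for a testing problem that any such estimator would solve. This is standard evidence of computational hardness, although it is not a statement about all algorithms.

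Thus the cost of robustness rises in steps. Suppose, for example, that arbitrary outliers are added to the clean sample and that $\kappa=9$, a value that covers the covariance simulated by \citet{HXX26}. The exponent of $s$ is then $2$ below $10\%$ contamination, $4$ at $20\%$ and $30\%$, and $8$ at $40\%$.

Both bounds come from one classical fact: a distribution with prescribed moments can put only a limited mass at a single point. Among observations with nearly equal residuals, the clean ones form an approximate point mass in the direction of the estimation error. If there are too many of them, some moment reveals that direction. Otherwise the outliers can restore all the relevant moments.

The rest of the paper proceeds as follows. Section~\ref{sec:model} describes the model, earlier work and the exponent. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:analysis} bounds its error. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:num} evaluates the thresholds, and Section~\ref{sec:concl} concludes.

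\section{Robust Log-Contrast Regression}\label{sec:model}

\subsection{Subcomposition Log-Contrast Regression}

Let the $p$ taxa be divided into groups of at least two taxa each, and let the columns of $\mathbf C$ be the group indicators. A single group gives the standard log-contrast model. Put
\[
V=\{\beta\in\R^p:\mathbf C^\top\beta=0\},\qquad V_s=\{\beta\in V:\|\beta\|_0\le s\},
\]
and let $P$ be the orthogonal projection onto $V$. A composition $x$ enters the model only through $z=P\log x\in V$.

\begin{assumption}\label{as:clean}
The clean covariates $z_1^\circ,\dots,z_N^\circ$ are independent $\mathcal N(\mu,\Sigma)$ vectors, with $\mu\in V$ and $\kappa^{-1}P\preceq\Sigma\preceq P$. The clean responses are $y_i^\circ=\beta_0+z_i^{\circ\top}\beta^*+e_i^\circ$, with $\beta^*\in V_s$.
\end{assumption}

The parameters $\mu$, $\Sigma$, $\beta_0$ and $\beta^*$ are unknown. The known upper eigenvalue bound has been scaled to one. The errors are arbitrary and may depend on the covariates.

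\begin{assumption}\label{as:cont}
We observe $(z_i,y_i)\in V\times\R$ for $i\le n$. For some $\eps\in(0,1/2)$ and an unknown set $G$ with $|G|\ge(1-\eps)n$, the pairs indexed by $G$ are distinct members of the clean sample. The retained members and the other pairs may be chosen with full knowledge of the clean sample. In the \emph{additive model} $N=\lceil(1-\eps)n\rceil$, and in the \emph{replacement model} $N=n$.
\end{assumption}

In the additive model all clean observations are kept. In the replacement model the adversary also chooses which ones to delete. We write $e_i$ for the error of observation $i\in G$, and set
\[
\sigma=\frac1n\sum_{i\in G}|e_i|,\qquad \Delta=1-2\eps .
\]

\subsection{Robust Regression with Leverage Points}

\citet{HXX26} minimize a Huber loss plus an $\ell_1$ penalty over $V$. Convex losses of this kind do not protect against arbitrary leverage points. Trimmed losses do \citep{ACG13,MF21}, but they are optimized by heuristics.

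For polynomial-time sparse regression with unknown covariance, the closest work is \citet{LN24}. For bounded $\kappa$ and sufficiently small $\eps$, they obtain error $O(\sigma\sqrt\eps)$ from about $s^2$ observations, and error $O(\sigma\eps^{3/4})$ from about $s^4$ observations. They also give statistical query lower bounds of about $s^2$ for small error and $s^4$ for error $o(\sigma\sqrt\eps)$. Reduction-based evidence for the $s^2$ barrier is due to \citet{BB20}. The upper bounds of \citet{LN24} allow non-Gaussian designs and are more accurate than ours as $\eps\to0$. Our concern is the range of $\eps$ for which the error can be kept proportional to $\sigma$ at all.

In the dense setting, \citet{ABCS26} study robust regression with subquadratic sample size. Large contamination fractions are handled there by list decoding \citep{KKK19,RY20}, with sample size polynomial in $p$. The lower bounds of \citet{DKPPS21} do not match the exponents of those algorithms. To our knowledge, no earlier polynomial-time sparse estimator covers all $\eps<1/2$ under Assumption~\ref{as:cont} with a sample size polynomial in $s$ and $\log p$.

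Several of our tools have precedents. Slicing goes back to \citet{Li91}. Conditional Hermite moments are used to learn index models by \citet{DPLB24} and \citet{DIKZ25}. Our tensor norm extends the selection of large rows and entries in \citet{DKKPS19}, and filtering on pairwise differences appears in \citet{DKKPP22}. Matching moments conditionally on the response is the lower-bound method of \citet{DKS19} and \citet{DKPPS21}. What we add is a weighting step that loses almost no clean observations, together with a use of the same extremal inequality in the algorithm and in the lower bound. This is why the thresholds coincide.

\subsection{The Sample-Size Exponent}

Throughout, $g$ is a standard normal variable. Let $\He_j$ be the monic Hermite polynomials orthogonal under the law of $g$, and put
\[
h_j=\He_j/\sqrt{j!},\qquad \Lambda_j(t)=\sum_{l=0}^{j}h_l(t)^2 .
\]
The function $1/\Lambda_j$ is the Christoffel function of the normal law \citep{A65}. By the Cauchy--Schwarz inequality,
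\begin{equation}\label{eq:christoffel}
f(t)^2\le\Lambda_j(t)\,\E f(g)^2\qquad\text{whenever }\deg f\le j .
\end{equation}
Let $q=\infty$ in the additive model. In the replacement model, define $q$ by $\Pr(|g|\le q)=1-\eps$.

\begin{definition}\label{def:r}
Set
\[
\Gamma_j=(1-\eps)\,\E\big[\Lambda_j(g/\sqrt\kappa)\ \big|\ |g|\le q\big],\qquad
r=\min\{j\ge1:\Gamma_j>1\}.
\]
\end{definition}

\begin{lem}\label{lem:mono}
The functions $\Lambda_1,\dots,\Lambda_6$ are even and increasing in $|t|$. Their values at zero are $1,\frac32,\frac32,\frac{15}8,\frac{15}8,\frac{35}{16}$. In particular, $r\le6$.
\end{lem}

\begin{proof}
Direct expansion gives the values at zero. It also gives the following derivatives with respect to $x=t^2$:
\begin{gather*}
1,\qquad x,\qquad \frac{(x-1)^2+2}{2},\qquad \frac{x\{(x-3)^2+6\}}{6},\\
\frac{(x^2-6x+3)^2+12(x-1)^2+24}{24},\qquad \frac{x\{(x^2-10x+21)^2+8x^2+84\}}{120}.
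\end{gather*}
All are positive for $x>0$. Hence $\Gamma_6\ge\frac{35}{16}(1-\eps)>1$.
\end{proof}

\section{Sliced Moment Search for Robust Log-Contrast Regression}\label{sec:alg}

\subsection{Preliminaries on Tensors}

For a tensor, $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote entrywise norms, and $\mathrm{Sym}$ denotes the average over permutations of the indices. Let $k=Ks$, where $K$ is a large integer constant.

We define a norm $\tn{A}$ and a truncation $A^\sharp$ recursively. For a scalar, $\tn A=|A|$ and $A^\sharp=A$. For a tensor $A$ of order $j\ge1$, let $A_1,\dots,A_p$ be the subtensors obtained by fixing the first index. Then $\tn A$ is the Euclidean norm of the $k$ largest of the numbers $\tn{A_i}$, or of all of them if $k\ge p$. The tensor $A^\sharp$ replaces these subtensors by $A_i^\sharp$ and the others by zero. Thus $A^\sharp$ has at most $k^j$ nonzero entries, and $\|A^\sharp\|_F=\tn A$.

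\begin{lem}\label{lem:tensor}
(i) For symmetric tensors, $\tn{\mathrm{Sym}(A\otimes A')}\le\tn A\,\tn{A'}$.

(ii) If $A$ has order $j$, $\|u\|_2=1$ and $\|u\|_1\le\zeta\sqrt k$, then
\[
|\ip{A-A^\sharp}{u^{\otimes j}}|\le\{(1+\zeta)^j-1\}\tn A,\qquad
|\ip{A}{u^{\otimes j}}|\le(1+\zeta)^j\tn A .
\]
\end{lem}

\begin{proof}
The norm is evaluated by eliminating one index at a time, starting from the last. In any permutation of $A\otimes A'$, each elimination acts on one factor while the other is a scalar. Every such permutation therefore has norm $\tn A\,\tn{A'}$, which proves (i).

In (ii), the second bound follows from the first, and we prove the first by induction. Each discarded subtensor has norm at most $\tn A/\sqrt k$, so together they contribute at most $\zeta(1+\zeta)^{j-1}\tn A$. By Cauchy--Schwarz, the truncation errors of the retained subtensors contribute at most $\{(1+\zeta)^{j-1}-1\}\tn A$. Adding the two terms gives the claim.
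\end{proof}

For $m\in\R^p$ and a symmetric matrix $S$, define the symmetric Hermite tensors by
\[
\exp\{u^\top(z-m)-u^\top Su/2\}=\sum_{j\ge0}\frac1{j!}\ip{H_j(z;m,S)}{u^{\otimes j}} .
\]
For example, $H_1=z-m$ and $H_2=(z-m)(z-m)^\top-S$. If $\varsigma=(u^\top Su)^{1/2}>0$, then
\begin{equation}\label{eq:uni}
\ip{H_j(z;m,S)}{u^{\otimes j}}=\varsigma^j\,\He_j\big(u^\top(z-m)/\varsigma\big).
\end{equation}
Multiplying generating functions gives
\begin{equation}\label{eq:shift}
H_j(z;m,S)=\sum_{a+b+2c=j}\frac{j!}{a!\,b!\,c!\,2^c}\,
\mathrm{Sym}\big(H_a(z;\mu,\Sigma)\otimes(\mu-m)^{\otimes b}\otimes(\Sigma-S)^{\otimes c}\big).
\end{equation}
Finally, let $z\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\preceq I$, and let $j\ge1$. Hermite orthogonality shows that $\ip{T}{H_j(z;\mu,\Sigma)}$ has mean zero and variance at most $j!\,\|T\|_F^2$.

\subsection{The Algorithm}

The algorithm has three components.

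\paragraph{Pilot estimates.}
Put $k'=k$ if $r=1$, and $k'=k^2$ otherwise. In any dimension, let
\[
\mathcal A=\{A\succeq0:\operatorname{tr}A\le1,\ \|A\|_1\le k'\},\qquad |v|_A^2=v^\top Av .
\]
Given vectors $X_1,\dots,X_n$ and $B>0$, solve the concave program
\begin{equation}\label{eq:pilot}
\max_{\Omega\in[0,1]^{n\times n}}\ \frac1{n^2}\sum_{a,b}\Omega_{ab}
-\frac{\Delta}{16B}\,\sup_{A\in\mathcal A}\frac1{n^2}\sum_{a,b}\Omega_{ab}|X_a-X_b|_A^2 .
\end{equation}
The \emph{pilot mean} is $\sum_a w_aX_a/\sum_a w_a$, where $w_a=(n^{-1}\sum_b\Omega_{ab}-\eps)_+$. It is zero if all weights vanish.

Let $\hat\mu$ be the pilot mean of the $z_i$, with $B=2$. If $r=1$, set $\hat\Sigma=P$. If $r\ge2$, compute the pilot mean of the vectorized matrices $(z_i-\hat\mu)(z_i-\hat\mu)^\top$, with $B=3300/\Delta^2$. Then let $\hat\Sigma$ be a closest matrix to it, in the norm $\tn\cdot$, subject to $\kappa^{-1}P\preceq\hat\Sigma\preceq P$.

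\paragraph{Search directions.}
Let $\omega,\pi_0,\lambda,\eta$ be positive constants, and put $\gamma=\eta\lambda/4$. Given $b\in V$ and $D>0$, form the slices
\[
\{i:\ l\omega D\le y_i-z_i^\top b<(l+1)\omega D\},\qquad l\in\mathbb Z .
\]
A slice $J$ is \emph{heavy} if $|J|\ge\pi_0n$. For each heavy slice, solve
\begin{equation}\label{eq:slice}
\max_{w\in[0,1]^J,\ Q}\ \frac1n\sum_{i\in J}w_i-\lambda\sum_{j=1}^{2r}\tn{A^{(j)}},\qquad
A^{(j)}=\frac1n\sum_{i\in J}w_iH_j(z_i;\hat\mu,\hat\Sigma)+\mathbf 1\{j=2\}\,Q .
\end{equation}
Here $Q$ ranges over positive semidefinite matrices if $r=1$, and $Q=0$ otherwise. This slack variable removes the need to estimate $\Sigma$ when $r=1$.

Regard each optimal $(A^{(j)})^\sharp$ as a $p\times p^{j-1}$ matrix. Collect, with both signs, its left singular vectors whose singular values exceed $\eta/4$. Let $\mathcal D(b,D)$ be the resulting list, over all heavy slices and all $j$.

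\paragraph{Selection.}
Let $W(b)$ be the length of a shortest interval containing at least $n/2$ of the residuals $y_i-z_i^\top b$. This is the least median of squares criterion with a free intercept. Put
\[
C_0=32\sqrt\kappa/\Delta^2,\qquad \delta=1/(16C_0^2),
\]
and let $\Pi$ denote Euclidean projection.

\begin{algorithm}[H]
\caption{Sliced moment search with $L$ rounds}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $\hat\mu$ and $\hat\Sigma$. Set $b_0=0$ and $D_0=2C_0W(0)$. If $D_0=0$, return $0$.
\FOR{$l=0,\dots,L-1$}
\STATE Set $D=2^{-l}D_0$ and $\mathcal B=\{b\in V:\|b-b_l\|_1\le\sqrt{2s}\,D\}$.
\STATE Grow a tree of depth $\lceil(\gamma\delta)^{-2}\rceil$ from the root $b_l$. The children of $b$ are $\Pi_{\mathcal B}(b+\gamma\delta Dv)$ for $v\in\mathcal D(b,D)$.
\STATE Project every node onto $V_s$. Let $b_{l+1}$ minimize $W$ among these projections.
\ENDFOR
\STATE Return a minimizer $\hat\beta$ of $W$ among $b_0,\dots,b_L$.
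\end{algorithmic}
\end{algorithm}

\subsection{Tuning Parameters and Running Time}

The constants $\omega,\pi_0,\lambda,\eta,K$ are fixed in the proof of Lemma~\ref{lem:direction}. They depend only on $\eps$, $\kappa$ and the contamination model. The noise level is not an input.

Comparison with $w=0$, $Q=0$ in \eqref{eq:slice} shows that
\begin{equation}\label{eq:bounded}
\sum_{j=1}^{2r}\tn{A^{(j)}}\le1/\lambda .
\end{equation}
Hence $|\mathcal D(b,D)|\le4r/(\pi_0\gamma^2)$, and each tree has a bounded number of nodes. All tensors have order at most $12$.

The projection onto the sparse vectors of one zero-sum hyperplane can be computed exactly in polynomial time \citep{KBCK13}. Dynamic programming over the allocation of $s$ among the groups then gives the projection onto $V_s$. The other steps are sorting, singular value decompositions and convex programs of polynomial size. As is customary, we treat these as solved exactly in polynomial time. The total time is $C L(np)^{O(1)}$, where $C$ depends on $\eps$ and $\kappa$ and the exponent is absolute.

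\section{Non-asymptotic Error Analysis}\label{sec:analysis}

Assumptions~\ref{as:clean} and~\ref{as:cont} are in force throughout this section. We first describe one event for the clean covariates, after which the analysis is deterministic. Write $H_{j,i}=H_j(z_i^\circ;\mu,\Sigma)$.

\begin{lem}\label{lem:event}
There is an absolute constant $B_0$ with the following property. For each $K$ there is $C=C(K,\kappa)$ such that, if $n\ge C\{s^{2r}\log p+(s\log p)^r\}$, then the following hold with probability at least $1-1/p$.
\begin{itemize}
\item[(E1)] For $1\le j\le2r$ and all $w\in[0,1]^N$, we have $\tn{n^{-1}\sum_iw_iH_{j,i}}\le B_0$.
\item[(E2)] For $X_i=H_{1,i}$, and also for $X_i=\operatorname{vec}H_{2,i}$ if $r\ge2$, we have
$\|N^{-1}\sum_iX_iX_i^\top-\E X_1X_1^\top\|_\infty\le1/k'$.
\item[(E3)] For all $u\in V$ with $\|u\|_2=1$ and $\|u\|_1\le\sqrt k$, the empirical distribution function of $u^\top(z_i^\circ-\mu)/(u^\top\Sigma u)^{1/2}$, $i\le N$, is uniformly within $1/K$ of that of $g$.
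\end{itemize}
\end{lem}

\begin{proof}
We use the sub-Weibull Bernstein inequality \citep[Theorem 3.1]{KC22} in the following form. If $Y_i$ are independent, identically distributed and centered, with $\|Y_i\|_{L^\ell}\lesssim\ell^{j/2}$ for all $\ell\ge2$, then
\[
\Big\|\frac1N\sum_iY_i\Big\|_{L^\ell}\lesssim \tau_j:=\sqrt{\frac\ell N}+\frac{\ell^{\max(1,j/2)}}{N}.
\]
By hypercontractivity, the hypothesis holds for centered Gaussian polynomials of degree $j\le12$ with bounded variance. It also holds after multiplication by independent random signs. Take $\ell=\max(2,\log p)$. A maximum over $p^j$ such averages then obeys the same bound, up to an absolute factor. Markov's inequality converts each $L^\ell$ bound below into a bound with failure probability any fixed fraction of $1/p$. Note that $n/2\le N\le n$.

Condition (E2) follows at once. Indeed, the sample size makes $k\tau_2$ small when $r=1$, and $k^2\tau_4$ small when $r\ge2$.

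For (E1), let $\mathcal T=\{T:\|T\|_F\le1,\ \|T\|_1\le k^{j/2}\}$. Testing a tensor against its normalized truncation shows that the norm in (E1) is at most
\[
\sup_{T\in\mathcal T}\frac1N\sum_i|\ip T{H_{j,i}}| .
\]
Each summand has mean at most $\sqrt{j!}$. By symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{LT91}, the centered supremum has $L^\ell$ norm at most $4k^{j/2}$ times that of $\|N^{-1}\sum_i\pm H_{j,i}\|_\infty$, with independent random signs. This is $O(k^{j/2}\tau_j)$, which is at most one for large $C$.

For (E3), take normal quantiles at spacing $1/(4K)$, and the piecewise linear ramps from $1$ to $0$ between consecutive quantiles. These $O(K)$ functions are $O(K)$-Lipschitz, and it suffices to control their empirical means within $1/(4K)$. The vectors $u/(u^\top\Sigma u)^{1/2}$ have $\ell_1$ norm at most $\sqrt{\kappa k}$. The same symmetrization and contraction therefore bound each uniform deviation by $O(K\sqrt{\kappa k}\,\tau_1)$ in $L^\ell$, which is small enough for large $C$.
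\end{proof}

From now on we assume (E1)--(E3) and $n\ge K\ge16/\Delta$. It is important that the constants in the next two lemmas do not depend on $K$.

\begin{lem}\label{lem:pilot}
There is $B_1=B_1(\eps)$ such that $\tn{\hat\mu-\mu}\le B_1$ and, if $r\ge2$, $\tn{\hat\Sigma-\Sigma}\le B_1$.
\end{lem}

\begin{proof}
Suppose first that $n^{-1}\sum_{i\in G}|X_i-m|_A^2\le B$ for all $A\in\mathcal A$. Let $\Omega$ solve \eqref{eq:pilot}. Comparison with $\Omega=0$ shows that the supremum in \eqref{eq:pilot} is at most $16B/\Delta$. Raising $\Omega$ to one on $G\times G$ increases that supremum by at most $4B$. Optimality therefore gives $n^{-2}\sum_{G\times G}(1-\Omega_{ab})\le\Delta/4$, and so
\[
\frac1n\sum_aw_a\ge\frac{|G|}n\Big(\frac{|G|}n-\eps\Big)-\frac\Delta4\ge\frac\Delta4 .
\]
Also $w_a\le n^{-1}\sum_{b\in G}\Omega_{ab}$, which implies
\[
\frac1n\sum_aw_a|X_a-m|_A^2\le\frac2{n^2}\sum_a\sum_{b\in G}\Omega_{ab}\big(|X_a-X_b|_A^2+|X_b-m|_A^2\big)\le\frac{34B}\Delta .
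\]
By Jensen's inequality, the pilot mean $\hat m$ satisfies
\begin{equation}\label{eq:pilotbound}
\sup_{A\in\mathcal A}|\hat m-m|_A^2\le136B/\Delta^2 .
\end{equation}
Since $vv^\top\in\mathcal A$ for every $k'$-sparse unit vector $v$, this also bounds the sum of squares of any $k'$ entries of $\hat m-m$.

By (E2), the supposition holds for $X_i=z_i$, $m=\mu$ and $B=2$. Thus $m_0=\mu-\hat\mu$ satisfies $|m_0|_A^2\le272/\Delta^2$ on $\mathcal A$. This proves the first claim.

Now let $r\ge2$, $X_i=(z_i-\hat\mu)^{\otimes2}$ and $m=\Sigma+m_0m_0^\top$. For a clean observation,
\[
X_i-m=H_2+m_0\otimes H_1+H_1\otimes m_0,
\]
with $H_j=H_j(z_i;\mu,\Sigma)$. By (E2), the average of $|H_2|_A^2$ over the clean sample is at most $3$. The average of $|m_0\otimes H_1|_A^2$ is at most
\[
\ip{A}{m_0m_0^\top\otimes I}+\|m_0\|_\infty^2\le544/\Delta^2,
\]
because a partial trace of $A$ again belongs to $\mathcal A$. The third term is bounded in the same way. The supposition therefore holds with $B=3300/\Delta^2$.

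The norm $\tn\cdot$ of a matrix involves at most $k^2$ entries, and $\tn{m_0m_0^\top}\le\tn{m_0}^2$. By \eqref{eq:pilotbound}, the pilot mean is within a constant of $\Sigma$ in this norm. Passing to $\hat\Sigma$ at most doubles the distance.
\end{proof}

The next lemma shows that the slice program keeps almost all clean observations. It may keep many outliers as well, and we never need to identify them.

\begin{lem}\label{lem:keep}
There is $B_2=B_2(\eps)$ such that every solution of \eqref{eq:slice} satisfies
\[
\frac1n\sum_{i\in J\cap G}(1-w_i)\le\lambda B_2 .
\]
\end{lem}

\begin{proof}
Denote the left side by $\rho$. Raise the weights on $J\cap G$ to one. If $r=1$, also add the positive semidefinite matrix $\rho(P-\Sigma)$ to $Q$. The first term of \eqref{eq:slice} increases by $\rho$, and $A^{(j)}$ changes by
\[
\frac1n\sum_{i\in J\cap G}(1-w_i)H_j(z_i;\hat\mu,S),
\]
where $S=\Sigma$ if $r=1$ and $S=\hat\Sigma$ otherwise. Expand this tensor by \eqref{eq:shift}. By (E1) and Lemmas~\ref{lem:tensor}(i) and~\ref{lem:pilot}, the sum of its norms over $j\le2r$ is at most a constant $B_2(\eps)$. Optimality gives $\rho-\lambda B_2\le0$.
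\end{proof}

We now reach the step that uses $\Gamma_r>1$.

\begin{lem}\label{lem:direction}
The constants $\omega,\pi_0,\lambda,\eta,K$ and a constant $C_1\ge8C_0^2$ can be chosen so that the following holds. Let $b\in V$, $D>0$ and $h=\beta^*-b$ satisfy
\[
\delta D\le\|h\|_2\le D,\qquad \|h\|_1\le\sqrt{8s}\,D,\qquad D\ge C_1\sigma .
\]
Then some $v\in\mathcal D(b,D)$ satisfies $\ip vh\ge\gamma\|h\|_2$.
\end{lem}

\begin{proof}
Put $a=(\Gamma_r-1)/10$ and $u=h/\|h\|_2$. Then $\|u\|_1\le\zeta\sqrt k$ with $\zeta=\delta^{-1}\sqrt{8/K}$. We choose $K$ last, and require in particular that $\zeta\le1$. Define
\[
\varsigma=(u^\top\hat\Sigma u)^{1/2}\in[\kappa^{-1/2},1],\qquad t_i=u^\top(z_i-\hat\mu)/\varsigma .
\]
For clean observations, $t_i=m+\varrho g_i$, where the $g_i$ are the standardized projections in (E3). Here $\kappa^{-1/2}\le\varrho\le\kappa^{1/2}$. Moreover, $|m|\le2\sqrt\kappa B_1$ by Lemmas~\ref{lem:tensor}(ii) and~\ref{lem:pilot}.

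\emph{Step 1: the contribution of the clean observations.}
Let $\theta=1-\eps$ in the additive model and $\theta=1$ in the replacement model. By Lemma~\ref{lem:mono}, each sublevel set of $\Lambda_r$ is empty or a symmetric interval. Consequently,
\[
\Gamma_r=\int_0^\infty\psi(x)\,dx,\qquad
\psi(x)=\big(1-\eps-\theta\Pr\{\Lambda_r(g/\sqrt\kappa)\le x\}\big)_+ .
\]
A symmetric interval has no more mass under the law of $m+\varrho g$ than under that of $g/\sqrt\kappa$. Using (E3) and $N/n\le\theta+1/K$, we obtain
\[
n^{-1}\#\{i\in G:\Lambda_r(t_i)>x\}\ge\psi(x)-3/K .
\]
Choose $M$ with $\int_0^M\psi\ge\Gamma_r-a$, and require $K\ge3M/a$. Integration gives
\begin{equation}\label{eq:mass}
\frac1n\sum_{i\in G}\min\{\Lambda_r(t_i),M\}\ge\Gamma_r-2a .
\end{equation}
Choose $T$ so that $\Pr(|m+\varrho g|>T)\le a/M$ throughout the above ranges of $m$ and $\varrho$. By (E3), at most $2an/M$ indices of $G$ have $|t_i|>T$.

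\emph{Step 2: localization within slices.}
For $\tau\in\R$, put
\[
f_\tau(t)=\Lambda_r(\tau)^{-1/2}\sum_{j=0}^rh_j(\tau)h_j(t).
\]
Then $\E f_\tau(g)^2=1$ and $f_\tau(\tau)^2=\Lambda_r(\tau)$, so $f_\tau$ attains equality in \eqref{eq:christoffel}. By uniform continuity, we can choose $\omega$ so that
\begin{equation}\label{eq:cont}
f_\tau(t)^2\ge\Lambda_r(t)-a\qquad\text{if }|t|,|\tau|\le T\text{ and }|t-\tau|\le3\omega\sqrt\kappa/\delta .
\end{equation}
Set
\[
n_0=2T/\omega+4,\qquad \pi_0=a/(n_0M),\qquad C_1=\max\{M/(a\omega),\,8C_0^2\}.
\]
For $i\in G$, the residual is
\begin{equation}\label{eq:res}
y_i-z_i^\top b=\beta_0+h^\top\hat\mu+\|h\|_2\,\varsigma\,t_i+e_i .
\end{equation}
At most $n\sigma/(\omega D)\le an/M$ indices of $G$ have $|e_i|>\omega D$. By \eqref{eq:res}, the indices of $G$ with $|t_i|\le T$ and $|e_i|\le\omega D$ occupy at most $n_0$ slices. Let $G'$ consist of those among them that lie in heavy slices. This last restriction removes at most $n_0\pi_0n=an/M$ indices. Hence \eqref{eq:mass} gives
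\begin{equation}\label{eq:mass2}
\frac1n\sum_{i\in G'}\Lambda_r(t_i)\ge\Gamma_r-6a .
\end{equation}
By \eqref{eq:res} again, two indices $i,i'\in G'$ in the same slice satisfy $|t_i-t_{i'}|\le3\omega\sqrt\kappa/\delta$.

\emph{Step 3: some moment detects $u$.}
Write $f_\tau^2=1+\sum_{j=1}^{2r}c_j(\tau)\He_j$. Since $f_\tau$ has unit norm and degree at most $6$, we have $|c_j(\tau)|\le C_2$ for an absolute constant $C_2$. The coefficient $c_{2r}(\tau)$ is a square, and so is nonnegative. Set
\[
\lambda=\frac{a}{n_0B_2\Lambda_r(T)},\qquad \eta=\frac{a}{2rC_2\kappa^rn_0}.
\]
Suppose, for a contradiction, that $|\ip{A^{(j)}}{u^{\otimes j}}|\le\eta$ for every heavy slice and every $j$.

Fix a slice $J$ meeting $G'$, and let $\tau=t_{i_0}$ for some $i_0\in J\cap G'$. By \eqref{eq:uni},
\[
\frac1n\sum_{i\in J}w_i\He_j(t_i)=\varsigma^{-j}\ip{A^{(j)}}{u^{\otimes j}},
\]
except when $r=1$ and $j=2$. In that case the left side is at most the right side, which suffices because $c_2(\tau)\ge0$. Therefore
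\[
\frac1n\sum_{i\in J}w_if_\tau(t_i)^2\le\frac{|J|}n+\frac a{n_0}.
\]
Every term on the left is nonnegative, including those of the outliers. Keeping only $J\cap G'$, and applying \eqref{eq:cont} and Lemma~\ref{lem:keep}, we get
\[
\frac1n\sum_{i\in J}w_if_\tau(t_i)^2\ge\frac1n\sum_{i\in J\cap G'}\{\Lambda_r(t_i)-a\}-\frac a{n_0}.
\]
Sum these two inequalities over the at most $n_0$ slices that meet $G'$. With \eqref{eq:mass2}, this yields $\Gamma_r-8a\le1+a$, contradicting $\Gamma_r=1+10a$.

\emph{Step 4: extracting a direction.}
Some $A=A^{(j)}$ thus has $|\ip A{u^{\otimes j}}|>\eta$. By \eqref{eq:bounded}, $\tn A\le1/\lambda$. None of the constants chosen so far depends on $K$. We may therefore take $K$ so large that $(1+\zeta)^{2r}-1\le\eta\lambda/2$. Lemma~\ref{lem:tensor}(ii) then gives $|\ip{A^\sharp}{u^{\otimes j}}|\ge\eta/2$.

Let $\nu_l$ and $v_l$ be the singular values and left singular vectors of $A^\sharp$. Then
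\[
\sum_l\nu_l^2\ip{v_l}u^2\ge\eta^2/4,\qquad \sum_l\nu_l^2\le\lambda^{-2}.
\]
Terms with $\nu_l\le\eta/4$ contribute at most $\eta^2/16$ to the first sum. Hence some $l$ with $\nu_l>\eta/4$ satisfies $|\ip{v_l}u|\ge\eta\lambda/4=\gamma$.
\end{proof}

\begin{lem}\label{lem:select}
For every $b\in V_s$,
\[
W(b)\le C_0(\|b-\beta^*\|_2+\sigma),\qquad \|b-\beta^*\|_2\le C_0(W(b)+\sigma).
\]
Consequently, if $b,b'\in V_s$ and $W(b)\le W(b')$, then $\|b-\beta^*\|_2\le2C_0^2(\|b'-\beta^*\|_2+\sigma)$.
\end{lem}

\begin{proof}
Let $h=\beta^*-b$. At most $\Delta n/4$ indices of $G$ have $|e_i|>4\sigma/\Delta$, and $|G|\ge n/2+\Delta n/2$. This settles the case $h=0$. Otherwise $h$ is $2s$-sparse, so (E3) applies to $h/\|h\|_2$. Let $g_i$ be the corresponding standardized projections.

By (E3) and Chebyshev's inequality, at most $\Delta n/4$ clean observations have $|g_i|>\sqrt{8/\Delta}$. Hence
\[
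W(b)\le2\sqrt{8/\Delta}\,\|h\|_2+8\sigma/\Delta .
\]
Conversely, an interval containing at least $n/2$ residuals contains at least $\Delta n/4$ residuals from $G$ with $|e_i|\le4\sigma/\Delta$. For a shortest such interval, the corresponding $g_i$ lie in an interval of length
\[
x=\sqrt\kappa\,\{W(b)+8\sigma/\Delta\}/\|h\|_2 .
\]
By (E3), $\Delta/4\le x/\sqrt{2\pi}+\Delta/8$, and so $x\ge\Delta/4$. The first two claims follow, and combining them gives the third.
\end{proof}

\begin{rmk}\label{rmk:it}
Lemma~\ref{lem:select} uses only (E3), whose proof needs only $n\ge Cs\log p$. At that sample size, exhaustive minimization of $W$ over $V_s$ has error at most $2C_0^2\sigma$ for every fixed $\eps<1/2$. The higher powers of $s$ below are therefore a purely computational cost.
\end{rmk}

\begin{theorem}\label{thm:upper}
Fix $\eps\in(0,1/2)$, $\kappa\ge1$ and either contamination model, and let $r\le6$ be given by Definition~\ref{def:r}. There is $C=C(\eps,\kappa)$ such that the following holds under Assumptions~\ref{as:clean} and~\ref{as:cont}. If
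\[
n\ge C\{s^{2r}\log p+(s\log p)^r\},
\]
then, with probability at least $1-1/p$, Algorithm~\ref{alg} returns $\hat\beta\in V_s$ with
\[
\|\hat\beta-\beta^*\|_2\le C\big(\sigma+2^{-L}\|\beta^*\|_2\big).
\]
The event depends only on the clean covariates. On it, the bound holds simultaneously for all $\beta^*\in V_s$, all errors and all corruptions. The running time is $CL(np)^{O(1)}$, with an absolute exponent.
\end{theorem}

\begin{proof}
Fix the constants of Lemma~\ref{lem:direction}, and work on the event of Lemma~\ref{lem:event}. Consider a round in which $\|b_l-\beta^*\|_2\le D$ and $D\ge C_1\sigma$. Since $b_l-\beta^*$ is $2s$-sparse, $\beta^*\in\mathcal B$. Every node $b$ of the tree therefore satisfies $\|b-\beta^*\|_1\le\sqrt{8s}\,D$.

Suppose that a node satisfies $\delta D\le\|b-\beta^*\|_2\le D$. Projection onto $\mathcal B$ does not increase the distance to $\beta^*$. By Lemma~\ref{lem:direction}, some child $b'$ satisfies
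\[
\|b'-\beta^*\|_2^2\le\|b-\beta^*\|_2^2-2\gamma^2\delta D\|b-\beta^*\|_2+\gamma^2\delta^2D^2
\le\|b-\beta^*\|_2^2-\gamma^2\delta^2D^2 .
\]
Given the depth of the tree, some node lies within $\delta D$ of $\beta^*$. Its projection onto $V_s$ lies within $2\delta D$ of $\beta^*$. Lemma~\ref{lem:select} then gives
\begin{equation}\label{eq:halve}
\|b_{l+1}-\beta^*\|_2\le2C_0^2(2\delta D+\sigma)\le D/2 .
\end{equation}

If $W(0)\le\sigma$, then $\|b_0-\beta^*\|_2\le2C_0\sigma$ by Lemma~\ref{lem:select}. This covers the case $D_0=0$. Otherwise $\|\beta^*\|_2\le D_0$, and \eqref{eq:halve} applies inductively for as long as $D\ge C_1\sigma$. In either case, some $b_l$ with $l\le L$ has error at most $\max(C_1\sigma,2^{-L}D_0)$. Finally, $D_0\le2C_0^2(\|\beta^*\|_2+\sigma)$, and one more application of Lemma~\ref{lem:select} completes the proof.
\end{proof}

For $\sigma>0$, taking $L\ge\log_2(\|\beta^*\|_2/\sigma)$ gives error $O(\sigma)$. For fixed $\eps$, this order cannot be improved by any estimator, even with independent Gaussian errors \citep{G20}.

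\section{Computational Lower Bound}\label{sec:lower}

By definition, $\Gamma_{r-1}\le1$, where $\Gamma_0=1-\eps$. Each $\Gamma_j$ is strictly decreasing in $\eps$. For a given $\kappa$ and contamination model, we therefore have $\Gamma_{r-1}<1$ for all but at most five values of $\eps$.

We use the low-degree framework \citep{KWB19}. In it, the failure of polynomials of polylogarithmic degree to separate two distributions is taken as evidence that polynomial-time tests fail. That inference is conjectural and has known exceptions \citep{HW21}. The theorem itself is unconditional.

\begin{theorem}\label{thm:lower}
Fix $\eps\in(0,1/2)$, $\kappa\ge1$ and either contamination model, and suppose that $\Gamma_{r-1}<1$. There is $c=c(\eps,\kappa)>0$ with the following property. For $2\le s\le\sqrt p$ and any $\sigma_0>0$, there are a random unit vector $\beta\in V_s$ and laws $\mathbb P_\beta$ and $\mathbb Q$ for one observation such that:
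\begin{itemize}
\item[(a)] With probability at least $1-2e^{-cn}$, a sample from $\mathbb P_\beta^{\otimes n}$ coincides, under a suitable coupling, with data satisfying Assumptions~\ref{as:clean} and~\ref{as:cont}. Here $\beta^*=\beta$, $\mu=0$, $\beta_0=0$, and the clean errors are independent $\mathcal N(0,\sigma_0^2)$ variables.
\item[(b)] Let $d\ge1$ and $n\le(cs/d)^{2r}$. Let $F$ be a polynomial of degree at most $d$ in the covariates, whose coefficients are arbitrary square-integrable functions of the responses. Then
\[
\big(\E_\beta\E_{\mathbb P_\beta^{\otimes n}}F-\E_{\mathbb Q^{\otimes n}}F\big)^2\le\frac{s^2}p\operatorname{Var}_{\mathbb Q^{\otimes n}}F .
\]
\item[(c)] Let $\sigma_0\le c$. Suppose that an estimator satisfies $\|\hat\beta-\beta\|_2\le c$ with probability at least $0.9$ from $n$ observations of $\mathbb P_\beta$. With $n$ more observations and $O(np)$ more operations, it yields a test of $\mathbb Q$ against $\mathbb P_\beta$ whose two error probabilities sum to at most $0.1+2e^{-cn}$.
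\end{itemize}
\end{theorem}

Since $c$ does not depend on $\sigma_0$, part (c) applies to every estimator with error $O(\sigma_0)$, once $\sigma_0$ is a small enough constant.

\begin{proof}
\emph{Construction.}
Write $\Lambda=\Lambda_{r-1}$. Choose $\eps'\in(0,\eps)$ close to $\eps$. Choose $q'>q$ close to $q$ in the replacement model, and put $q'=\infty$ in the additive model. Let $\nu$ be $1-\eps'$ times the conditional law of $g/\sqrt\kappa$ given $|g|\le q'$. By continuity, these choices can be made so that
\[
\Gamma':=\int\Lambda\,d\nu<1 .
\]
For $\tau\in\R$, define a linear functional on polynomials by
\[
\mathcal L_\tau(f)=\E f(g)-\Gamma'f(\tau)/\Lambda(\tau).
\]
If $\deg f\le r-1$, inequality \eqref{eq:christoffel} gives
\[
\mathcal L_\tau(f^2)\ge(1-\Gamma')\,\E f(g)^2,\qquad |\mathcal L_\tau(tf^2)|\le(C_3+|\tau|)\,\E f(g)^2,
\]
where $C_3$ is absolute. Thus $\ip{f_1}{f_2}=\mathcal L_\tau(f_1f_2)$ is an inner product on these polynomials. The relation $\ip{\mathcal Jf_1}{f_2}=\mathcal L_\tau(tf_1f_2)$ defines a self-adjoint operator $\mathcal J$ of norm at most $(C_3+|\tau|)/(1-\Gamma')$.

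We have $\mathcal J^l1=t^l$ for $l\le r-1$. It follows that $\ip{\mathcal J^l1}1=\mathcal L_\tau(t^l)$ for $l\le2r-1$. Let $\rho_\tau$ be the spectral measure of $\mathcal J$ at the polynomial $1$. It depends continuously on $\tau$, and
\begin{equation}\label{eq:mix}
\frac{\Gamma'}{\Lambda(\tau)}\,\delta_\tau+\rho_\tau
\end{equation}
is a probability measure with the same first $2r-1$ moments as $g$. Here $\delta_\tau$ is a point mass.

Draw $\tau$ from the probability measure $\Lambda\,d\nu/\Gamma'$. Then draw $t$ from \eqref{eq:mix}, and set $y=\tau+\sigma_0g'$ with an independent standard normal $g'$. For a unit vector $\beta\in V$, let $\mathbb P_\beta$ be the law of $(t\beta+z^\perp,y)$, where $z^\perp\sim\mathcal N(0,P-\beta\beta^\top)$ is independent of the rest. Under $\mathbb Q$, let $y$ have the same marginal law and let $z\sim\mathcal N(0,P)$ be independent of $y$. These covariates correspond to compositions proportional to $\exp(z)$.

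The groups contain $p'\ge p/3$ disjoint within-group pairs of taxa. Their normalized differences are orthonormal $2$-sparse vectors in $V$. Let $\beta$ be the sum of $s'=\lfloor s/2\rfloor$ of them, chosen uniformly without replacement, divided by $\sqrt{s'}$.

\emph{Proof of (a).}
Call an observation an inlier if $t$ comes from the first term of \eqref{eq:mix}. On this event $t=\tau$, and the corresponding sub-probability law of $\tau$ is $\nu$. An inlier therefore occurs with probability $1-\eps'$. Its law is that of a clean observation with
\[
\Sigma=P-(1-1/\kappa)\beta\beta^\top,
\]
conditioned on $\sqrt\kappa\,|\beta^\top z|\le q'$.

By Hoeffding's inequality, the sample contains at least $(1-\eps)n$ inliers, except with probability $e^{-cn}$. The clean sample likewise contains at least $(1-\eps)n$ observations satisfying the conditioning event. In the additive model this second statement holds surely. Couple the first $\lceil(1-\eps)n\rceil$ observations of the two kinds, and let the adversary supply the rest.

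\emph{Proof of (b).}
Put $a_j=\E\{(\E[h_j(t)\mid y])^2\}$. Then $a_0=1$, and $a_j=0$ for $1\le j<2r$. The variable $t$ is sub-Gaussian, because $\tau$ is and $|t|\le(C_3+|\tau|)/(1-\Gamma')$. The identity $\He_j(t)=\E_g(t+\mathrm ig)^j$ therefore gives
\[
a_j\le\E(t^2+g^2)^j/j!\le C_4^j,
\]
where $C_4$ does not depend on $\sigma_0$.

We expand $F$ in orthonormal Hermite polynomials of the covariates, as in \citet{MW21}. Use coordinates in an orthonormal basis of $V$. For one observation and a multi-index $\alpha$ of degree $j$, the generating function gives
\[
\E_{\mathbb P_\beta}[h_\alpha(z)\mid y]=\E[h_j(t)\mid y]\,\sqrt{j!/\alpha!}\;\beta^\alpha .
\]
The responses have the same law under both hypotheses and are independent of $\beta$. By Cauchy--Schwarz and the multinomial theorem, the left side of (b) is at most $\operatorname{Var}_{\mathbb Q^{\otimes n}}F$ times
\begin{equation}\label{eq:ld}
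\sum_{m=1}^d\E\ip{\beta}{\beta'}^m\sum_{j_1+\dots+j_n=m}\ \prod_{i=1}^na_{j_i},
\end{equation}
where $\beta'$ is an independent copy of $\beta$.

A nonzero product has at most $m/(2r)$ nonzero indices $j_i$. Choosing their values and positions shows that the inner sum is at most $(2C_4)^mn^{m/(2r)}$. Next, $\ip\beta{\beta'}=O/s'$, where $O$ is the number of shared pairs. The $l$th factorial moment of $O$ is at most $(s'^2/p')^l\le s^2/p$ for $l\ge1$. Summing over the at most $m^m$ partitions of $m$ objects gives $\E O^m\le m^ms^2/p$. Since $s'\ge s/3$, expression \eqref{eq:ld} is at most
\[
\frac{s^2}p\sum_{m\ge1}\Big(\frac{6C_4\,d\,n^{1/(2r)}}{s}\Big)^m\le\frac{s^2}p,
\]
provided that $c\le1/(12C_4)$.

\emph{Proof of (c).}
Reject $\mathbb Q$ if more than one third of the new observations satisfy $|y-z^\top\hat\beta|\le4c$. Suppose that $\|\hat\beta-\beta\|_2\le c$ under $\mathbb P_\beta$. Then the residual of an inlier has second moment at most $2c^2$. A new observation thus satisfies the inequality with probability at least $\frac12\cdot\frac78=\frac7{16}$.

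Under $\mathbb Q$, the response is independent of $z$. Its density is bounded by the supremum of the density of $\tau$, which does not depend on $\sigma_0$. For small $c$, the same probability is therefore at most $1/4$. Hoeffding's inequality completes the proof.
\end{proof}

\section{Numerical Values of the Thresholds}\label{sec:num}

Let $\eps_j$ be the value of $\eps$ at which $\Gamma_j=1$. The exponent is $2j$ for $\eps_{j-1}<\eps<\eps_j$, where $\eps_0=0$. In the additive model, $\eps_j=1-1/\E\Lambda_j(g/\sqrt\kappa)$. In particular,
\[
\eps_1=\frac1{\kappa+1},\qquad \eps_2=\frac{\kappa^2+3}{3(\kappa^2+1)} .
\]
Table~\ref{tab} lists some values. The covariance $0.5^{|i-j|}$ used by \citet{HXX26} has its spectrum in $[1/3,3]$, so after scaling it belongs to the class with $\kappa=9$. The table concerns the worst covariance and the worst outliers in each class, and their particular simulated data may be much easier.

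\begin{table}[H]
\centering
\caption{Contamination fraction below which each power of $s$ suffices in the additive model. An entry $1/2$ means that the whole range $\eps<1/2$ is covered.}\label{tab}
\begin{tabular}{lcccccc}
\toprule
 & $s^2$ & $s^4$ & $s^6$ & $s^8$ & $s^{10}$ & $s^{12}$\\
\midrule
$\kappa=1$ & $1/2$ & & & & & \\
$\kappa=2$ & $0.333$ & $0.467$ & $1/2$ & & & \\
$\kappa=4$ & $0.200$ & $0.373$ & $0.451$ & $1/2$ & & \\
$\kappa=9$ & $0.100$ & $0.341$ & $0.395$ & $0.478$ & $1/2$ & \\
$\kappa\to\infty$ & $0$ & $1/3$ & $1/3$ & $7/15$ & $7/15$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

The two contamination models differ even when the covariance is known. For $\kappa=1$, the additive model needs only $O(s^2\log p)$ observations at every fixed $\eps<1/2$. In the replacement model, the exponent rises to $4$ at the solution of $\E[g^2;|g|\le q]=\eps$, which is about $0.26$. In the worst case over $\kappa$, the two models agree.

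\begin{cor}
In both contamination models, the maximum of the exponent $2r$ over $\kappa\ge1$ equals $4$ for $0<\eps<1/3$, equals $8$ for $1/3<\eps<7/15$, and equals $12$ for $7/15<\eps<1/2$. For each such $\eps$, Theorem~\ref{thm:lower} applies with this exponent for all sufficiently large fixed $\kappa$.
\end{cor}

\begin{proof}
By Lemma~\ref{lem:mono}, $\Gamma_j\ge(1-\eps)\Lambda_j(0)$ for $j\le6$, and $\Gamma_j$ converges to this bound as $\kappa\to\infty$. Substituting the values of $\Lambda_j(0)$ gives the claim.
\end{proof}

\section{Conclusions}\label{sec:concl}

For logistic-normal covariates with known eigenvalue bounds of fixed ratio, a sparse log-contrast can be estimated in polynomial time under any fixed fraction of arbitrary rows below one half. The sample size is polynomial in $s$ and $\log p$. Its exponent in $s$ is governed by the Gaussian Christoffel function. For $s=o(\sqrt p)$, it matches a low-degree lower bound except at the thresholds themselves.

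The result is theoretical. The constants in the search tree are very large, and we have not run the algorithm on data. The thresholds rely on the normality of the clean log-ratios, and zero counts are covered only insofar as the affected rows can be treated as outliers. A practical version of the method, and the corresponding thresholds for other covariate laws, remain open.

\end{document}
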